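\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\gauss}{\gamma_{m,n}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\title[The threshold degree for the vertex problem]{The threshold degree for norm attainment of Gaussian polynomials at the vertices of the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
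Let $P$ be a real homogeneous polynomial of degree $m=m(n)\geq2$ on $\R^n$, drawn from the standard Gaussian measure of the Bombieri norm. We prove that the probability that $P$ attains its supremum norm on $[-1,1]^n$ exactly at a vertex tends to one, as $n\to\infty$, if and only if
\[
m-\tfrac12\log_2(n\log n)\longrightarrow+\infty .
\]
We also find the limit in the critical window. If $\sqrt{mn}\,2^{-m}\to\lambda<\infty$, the probability converges to a number $\Phi(\lambda)$ defined through a Poisson process and a Gaussian matrix, with $\Phi(0)=1$ and $0<\Phi(\lambda)<1$ for $\lambda>0$. If $\sqrt{mn}\,2^{-m}$ exceeds an absolute constant, the probability is at most $1-c$, where $c>0$ depends neither on the degree nor on the dimension.
\end{abstract}

\maketitle

\section{Introduction}

The vertex problem, which goes back to Carando and Zalduendo \cite{CZ}, asks whether most homogeneous polynomials on $\ell_\infty^n$ attain their norm at an extreme point of the unit ball. Let $\cP_m(\R^n)$ be the space of real $m$-homogeneous polynomials on $\R^n$. As in \cite{PZ12,PZ26}, we give it the standard Gaussian measure $\gauss$ of the Bombieri norm, which is characterized by $\E[P(x)P(y)]=\langle x,y\rangle^m$. Put
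\[
M(P)=\max_{x\in[-1,1]^n}|P(x)|,\qquad V(P)=\max_{\sigma\in\{-1,1\}^n}|P(\sigma)|.
\]
The question is whether $\gauss\{M=V\}\to1$ as $n\to\infty$.

On $\ell_1^n$ the answer depends on the degree. It is negative for $m=2$, by a theorem of P\'erez-Garc\'ia and Villanueva \cite{PV}, and the behaviour changes for higher degrees \cite{PZ12}; see also \cite{PSZ} for local maxima on the simplex. Degrees that grow with the dimension were considered by Pinasco and Zalduendo in \cite{PZ19}. They study local maxima at one prescribed vertex, and for a vertex with orthogonal edges the relevant rate of growth is $n\log n$.

The results known to us on the global maximum over the cube are approximate, and concern a fixed degree or a fixed mixture of degrees. Sellke \cite{Sellke} showed that all near-maximizers are close to vertices. Pinasco and Zalduendo \cite{PZ26} proved that $1-V/M=O_{\Prob}(n^{-1/2})$, and left the exact question open.

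We answer the exact question for every sequence of degrees $m=m(n)\geq2$:
\[
\gauss\{M=V\}\longrightarrow1
\quad\Longleftrightarrow\quad
m-\tfrac12\log_2(n\log n)\longrightarrow+\infty .
\]
The transition is governed by the parameter
\[
\lambda_{m,n}=\sqrt{mn}\;2^{-m}.
\]
To describe it, let $(a_i)$ be a Poisson process on $[0,\infty)$ of intensity $\lambda/\sqrt{2\pi}$. Let $(A_{ij})$ be an independent GOE matrix indexed by its points. This means that $A$ is symmetric, with otherwise independent centered Gaussian entries, of variance $2$ on the diagonal and $1$ off it. For finitely supported $z$ with entries in $[0,1]$, set
\begin{equation}\label{Psi}
\Psi(z)=\sum_i a_iz_i+\sum_iA_{ii}z_i(1-z_i)-\sum_{i\ne j}A_{ij}z_iz_j ,
\end{equation}
and define
\begin{equation}\label{Phi}
\Phi(\lambda)=\Prob\bigl(\Psi(z)\geq0\text{ for all such }z\ \big|\ \Psi(z)\geq0\text{ for those with entries in }\{0,1\}\bigr).
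\end{equation}
Then $\Phi(0)=1$, and $0<\Phi(\lambda)<1$ for $\lambda>0$. We prove that, as $n\to\infty$,
\[
\gauss\{M=V\}\longrightarrow\Phi(\lambda)\qquad\text{if }\lambda_{m,n}\to\lambda\in[0,\infty),
\]
and that there are absolute constants $c,\Lambda>0$ such that
\[
\gauss\{M=V\}\leq1-c\qquad\text{whenever } m\geq2\text{ and }\lambda_{m,n}\geq\Lambda .
\]
The last estimate covers the whole range below the window. In particular it applies to each fixed $m\geq2$ in large dimension, with the same $c$.

The value of the threshold can be guessed as follows. Divide $P$ by $n^{(m-1)/2}$. For large $m$, the outward partial derivatives at the best vertex resemble Gaussian variables of mean $m\sqrt{2\log2}$ and variance $m$. Their density at zero is of order $2^{-m}/\sqrt m$. The second derivatives have size $m/\sqrt n$, so the maximum can move into an edge when a first derivative is as small as that. The expected number of such edges is of order $\lambda_{m,n}$.

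When $\lambda_{m,n}$ is large this picture is no longer valid, because optimality removes most of the small derivatives. The main difficulty is to show that some survive. The polynomials for which a given vertex is best form a convex cone, and we use the log-concavity of its Gaussian measure under displacement of the facets. If changing a bounded number of signs is rarely cheap, an induction over scales shows that the same holds for up to a constant times $n/m^2$ signs. A flux estimate across the facets then forces $\lambda_{m,n}$ to be bounded.

Several ideas come from spin glasses, since the restriction of $P$ to the vertices is the Ising $m$-spin model. Its comparison with independent variables for large $m$ is due to Derrida \cite{Derrida}, and the moment computations of Section 3 are of a familiar kind; see \cite{Talagrand,GJK}. The heuristic that stability limits the number of small local fields goes back to \cite{TAP,PP}, and Section 6 is a rigorous form of it. The prediction that this limit is saturated is known as marginal stability \cite{MW}; a related rigorous result on the Parisi measure is \cite{ACZ}. It motivates Section 7. We also use the splitting into multilinear and repeated-variable parts from \cite{PZ26}.

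We do not decide whether $\gauss\{M=V\}$ converges when $\lambda_{m,n}\to\infty$, and we give no lower bound for it in that range.

Section 2 fixes the notation and expands the polynomial around a vertex. Section 3 locates the largest values at the vertices. Section 4 treats degrees above $\log^2n$, and Section 5 the remaining degrees with bounded $\lambda_{m,n}$. Sections 6 and 7 deal with large $\lambda_{m,n}$. The main theorem is assembled in Section 8.

\section{Preliminaries}

Throughout, $m\geq2$ and $n$ is large. The letters $c,C$ denote positive constants which may change from line to line. They are absolute, except in Section 5, where they may depend on $\lambda$. For $x\in\R^n$ we write $|x|$ for the Euclidean norm, $\bar x=\frac1n\sum x_i$ and $x^\circ=x-\bar x\one$, where $\one=(1,\dots,1)$. We put
\[
\eps=\sqrt{m(m-1)/n},\qquad u_*=\sqrt{2\log2},\qquad u_j=u_*-jm^{-5}.
\]

We work with $H=n^{-(m-1)/2}P$, denote its law by $\gamma$, and write $M,V$ for $M(H),V(H)$. Let $(\cdot,\cdot)$ be the multiple of the Bombieri inner product for which $\gamma$ is standard, and let $\varphi$ be the density of $\gamma$. Evaluation at $y$ is represented by the polynomial $n(\langle x,y\rangle/n)^m$. Differentiating in $y$ gives
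\begin{equation}\label{kernel}
(F,\bar x^m)=\frac{F(\one)}n,\qquad
(F,x_i\bar x^{m-1})=\frac{\partial_iF(\one)}m,\qquad
(F,x_i^2\bar x^{m-2})=\frac{\partial_i^2F(\one)}{\eps^2}.
\end{equation}

There are $2^n$ distinct functionals $\pm H(\sigma)$. Changes of sign of $H$ and of the variables preserve $\gamma$ and permute them transitively. Hence the convex cone
\[
\cC=\{H:\ H(\one)=V\}
\]
has measure $2^{-n}$. Let $\mu=\gamma(\,\cdot\mid\cC)$. An event invariant under changes of sign has the same probability under $\gamma$ and $\mu$.

Set $u=H(\one)/n$ and $g_i=\partial_iH(\one)$. Since $\langle x,y\rangle/n=\bar x\bar y+\langle x^\circ,y^\circ\rangle/n$,
\begin{equation}\label{expansion}
H(x)=\sum_{j=0}^m\bar x^{m-j}H_j(x^\circ),
\end{equation}
where the $H_j$ are independent Gaussian polynomials on $\one^\perp$ with covariances $n\binom mj(\langle y,y'\rangle/n)^j$. On an enlarged probability space we may write
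\[
H_0=nu,\qquad H_1(y)=\sqrt m\,\langle\xi,y\rangle,\qquad H_2(y)=\tfrac\eps2\langle Ay,y\rangle,
\]
with $\xi$ a standard Gaussian vector and $A$ an $n\times n$ GOE matrix. Let $T$ be the sum of the terms of \eqref{expansion} with $j\geq3$. Then $u,\xi,A,T$ are independent and $g_i=mu+\sqrt m(\xi_i-\bar\xi)$. For $z\in[0,1]^n$, $k=\|z\|_1$ and $q=1-2k/n$, we obtain
\begin{equation}\label{D}
D(z):=H(\one)-H(\one-2z)
=2q^{m-1}\langle g,z\rangle-2\eps q^{m-2}\langle Az^\circ,z^\circ\rangle+u\beta(k)-T(\one-2z),
\end{equation}
where $\beta(k)=n\bigl(1-q^m-m(1-q)q^{m-1}\bigr)$. If $k\leq n/2$, then $0\leq\beta(k)\leq2\eps^2k^2$.

We use the following standard results; for the first two see \cite[Chapter 2]{AT}.
\begin{itemize}
\item \emph{Concentration.} The supremum of a Gaussian process with variances at most $s^2$ exceeds its mean by $t$ with probability at most $e^{-t^2/2s^2}$. The same holds for the lower tail.
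\item \emph{Sudakov--Fernique.} Of two Gaussian processes with the same means, the one with larger $L^2$ increments has the larger expected supremum.
\item \emph{Pr\'ekopa's theorem} \cite{Prekopa}. If $\{(H,t):H\in\mathcal K_t\}$ is convex, where $t\in\R^d$, then $t\mapsto\gamma(\mathcal K_t)$ is log-concave.
\item \emph{Finner's inequality} \cite{Finner}. If the events $E_j$ depend on independent variables, and each variable enters in at most $d$ of them, then $\Prob(\bigcap E_j)\leq\prod\Prob(E_j)^{1/d}$.
\end{itemize}
The formula for $\varphi$ shows that, for a set $E$ and a polynomial $w$,
\begin{equation}\label{shift}
\gamma(E)\leq\gamma(E+w)\,\sup_{F\in E}e^{(F,w)+\|w\|^2/2}.
\end{equation}
Finally, if $X=(H,w)$ and $s=\|w\|$, then
\begin{equation}\label{subg}
\mu(X-\E_\mu X\geq t)\leq e^{-t^2/2s^2}\quad(t\geq0),\qquad|\E_\mu X|\leq s\sqrt{2n\log2}.
\end{equation}
Indeed, $\E_\mu e^{tX}=e^{t^2s^2/2}\,2^n\gamma(\cC-tw)$. The factor $2^n\gamma(\cC-tw)$ is log-concave in $t$, hence at most $e^{t\E_\mu X}$. It is also at most $2^n$.

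\section{The size of the polynomial at the vertices}

Put $\theta_1=\frac12-2^{-12}$, and define $\ell>0$ by $2^ne^{-\ell^2/2n}=n^2$. A pair of vertices $\sigma,\tau$ at Hamming distance $\theta n$ is called \emph{bad} if $H(\sigma)\geq nu_3$ and either
\[
\tfrac1{2m^3}\leq\theta\leq\theta_1\ \text{ and }\ |H(\tau)|\geq nu_3,
\qquad\text{or}\qquad
\theta\leq\tfrac14\ \text{ and }\ H(\tau)\leq-nu_3 .
\]

\begin{lemma}\label{level}
There is $m_0$ such that the following hold as $n\to\infty$, uniformly in $m$.
\begin{enumerate}
\item[(a)] For all $m$, $\gamma(V>nu_*)\leq2^n\gamma(u>u_*)\to0$.
\item[(b)] For $m_0\leq m\leq\log^2n$, $\gamma(V\geq nu_1)\to1$, and the expected number of bad pairs tends to zero.
\item[(c)] For $m\geq\log^2n$, $\gamma(V\geq\ell)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $2^n\gamma(u>u_*)=O(n^{-1/2})$.

Let $\Ent(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. There is $c>0$ such that, for large $m$,
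\begin{equation}\label{ent}
\Ent(\theta)\leq(1-c)\log2\,\tanh(m\theta)\qquad(e^{-cm}\leq\theta\leq\theta_1).
\end{equation}
To see this, choose $K$ with $\Ent(\theta_1)<\log2\,\tanh K$. This settles the case $m\theta\geq K$. Otherwise use $\tanh(m\theta)\geq m\theta\tanh(K)/K$ and $\Ent(\theta)\leq\theta\log(e/\theta)\leq\theta(1+cm)$.

The values at two vertices at distance $\theta n\leq n/2$ have correlation $\varrho=(1-2\theta)^m$, and $2/(1+\varrho)\geq1+\tanh(m\theta)$. Both have modulus at least $nv$ with probability at most $4e^{-nv^2/(1+\varrho)}$. For $0<v\leq u_*$, the expected number of such pairs is therefore at most
\begin{equation}\label{pairs}
4\exp\bigl(n[\Ent(\theta)-\log2\,\tanh(m\theta)+u_*^2-v^2]\bigr).
\end{equation}
By \eqref{ent}, the expected number of bad pairs of the first kind is at most $4ne^{-cn/m^2}$. For the second kind it is at most $\exp(n[\log2+\Ent(1/4)-u_3^2])$. Both tend to zero in the range of (b).

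Let $X$ count the vertices with $\sigma_1=1$ and $H(\sigma)\geq\ell$, and put $p=\gamma(H(\one)\geq\ell)$. Then $\E X=2^{n-1}p$ is of order $n^{3/2}$. In estimating $\E X^2$ by \eqref{pairs}, we replace $\tau$ by $-\tau$ when the distance exceeds $n/2$. By \eqref{ent} and direct bounds on the two remaining intervals, $\Ent(\theta)-\log2\,\tanh(m\theta)\leq Ce^{-cm}$ on $[0,\frac12]$. Thus
\[
\gamma(V\geq\ell)\geq1/\E X^2\geq cn^{-5}\exp(-Cne^{-cm}).
\]
Concentration gives $\E V\geq\ell-C\sqrt{n\log n}-Cne^{-cm}\geq n(u_*-m^{-5}/2)$ in the range of (b). A second use of concentration completes (b).

If $m\geq\log^2n$, the pairs with $0<\theta\leq\frac14$ contribute at most $Cn^5e^{-cn\tanh(m/n)}=o(1)$ to $\E X^2$. The other pairs of distinct vertices have $|\varrho|\leq2^{-m}$. For these, the derivative of the joint probability in $\varrho$ is a bivariate normal density, which is at most $Ce^{-\ell^2/n}\leq Cnp^2$. So the joint probability is $(1+o(1))p^2$. Hence $\E X^2\sim(\E X)^2$, and (c) follows.
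\end{proof}

\section{Large degrees}

For large degrees a first moment estimate is enough.

\begin{proposition}\label{large}
If $n\to\infty$ and $m\geq\log^2n$, then $\gamma(M>V)\to0$.
\end{proposition}

\begin{proof}
Suppose that $M>V\geq\ell$. After changes of sign, there are $x\in[0,1]^n$ and $i$ with $H(x)\geq\ell$ and $\partial_iH(x)=0$. By Lemma \ref{level}(c), it suffices to show that this has probability $o(2^{-n})$. Put $\rho_x=|x|/\sqrt n$ and $s_0=20\log n/m$.

Consider first the shell $s\leq\|\one-x\|_1\leq2s$, where $s=2^js_0\leq n$, and let $t=ms/n$. On it $1-2t\leq\rho_x^m\leq e^{-t/2}$, so the variances are at most $ne^{-t}$. Since $1-\cos^m\vartheta\leq m(1-\cos\vartheta)$,
\[
\E(H(x)-H(y))^2\leq n(\rho_x^m-\rho_y^m)^2+m(\rho_x\rho_y)^{m-1}|x-y|^2 .
\]
By Sudakov--Fernique, the expected supremum over the shell is at most
\[
\sqrt n\min(1,2t)+Cs\,e^{-t/4}\sqrt{m\log n}=o(n)\min(1,t).
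\]
By concentration, the supremum reaches $\ell$ with probability at most
\[
\exp\Bigl(-\frac{\ell^2}{2n}\Bigl(1+\frac t2\Bigr)\Bigr)\leq n^22^{-n}e^{-ms/4}.
\]
The sum over the shells is $O(n^{-3}2^{-n})$.

On the region $\|\one-x\|_1\leq s_0$, let $\nu=\min(m,n)$ and $X(x)=H(x)-\frac{\nu}{2m}\partial_iH(x)$. Here
\[
\E[H(x)\partial_iH(x)]=m\rho_x^{2m-2}x_i=(1-o(1))m,\qquad\Var\partial_iH(x)\leq m+\eps^2\leq2m^2/\nu,
\]
so $\Var X(x)\leq n-\nu/3$. We can realize $H(x)$ as $\sqrt n$ times the pairing of a standard Gaussian tensor with $(x/\sqrt n)^{\otimes m}$. Hence, on $\{|x|\leq\sqrt n\}$, the maps $H$ and $\partial_iH$ are Lipschitz into $L^2$, with constants $m$ and $m^2/\sqrt n$. Sudakov--Fernique gives
\[
\E\sup X\leq C(m+\nu m/\sqrt n)s_0\sqrt{\log n}=o(\nu).
\]
Therefore $\gamma(\sup X\geq\ell)\leq n^22^{-n}e^{-\nu/8}$, and we sum over $i$.
\end{proof}

\section{The critical window}

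In this section $\lambda_{m,n}\to\lambda\in[0,\infty)$ and $m\leq\log^2n$. In particular $m\geq\frac12\log_2n$ for large $n$. Put $r_*=n/m^3$ and
\[
Z_M=\{z\in[0,1]^n:\|z\|_1\leq r_*\},\qquad Z_V=Z_M\cap\{0,1\}^n,\qquad\omega(z)=\|z\|_1+\|z\|_1^{3/2}.
\]
We first study the quadratic part of \eqref{D}. We then show that it decides the problem.

Let $I=[u_2,u_*]$, and define $\Psi$ by \eqref{Psi} with
\[
a_i=(mu+\sqrt m\,\xi_i)/\eps-A_{ii}.
\]
For a given value of $u$, let $p(u)$ be the probability that all $a_i\geq-1$. It increases with $u$. Let $\Prob_u$ be the law of $(\xi,A)$ conditioned on this event. Before conditioning, $n$ times the density of $(a_i,A_{ii})$ at $(a,d)$ is
\[
\sqrt{\frac{n(m-1)}{2\pi}}\;\exp\Bigl(-\frac{mu^2}2+\eps u(a+d)-\frac{\eps^2(a+d)^2}{2m}\Bigr)\frac{e^{-d^2/4}}{\sqrt{4\pi}} .
\]
For $u\in I$ we have $e^{-mu^2/2}\sim2^{-m}$ and $\Prob(a_i\geq-1)\to1$. So under $\Prob_u$ the pairs $(a_i,A_{ii})$ are independent, and their total intensity is at most $Ce^{2\eps a-d^2/5}$. It converges pointwise to $\lambda/\sqrt{2\pi}$ times the density of $A_{ii}$, on $\{a\geq-1\}$. The off-diagonal entries are not affected.

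Accordingly, let the Poisson process of the introduction live on $[-1,\infty)$. Let $\alpha_M$ and $\alpha_V$ be the probabilities that $\Psi\geq0$ for all $z$, and for all $z$ with entries in $\{0,1\}$, respectively. Both events exclude negative points, so $\Phi(\lambda)=\alpha_M/\alpha_V$.

\begin{lemma}\label{local}
Uniformly in $u\in I$, the following hold.
\begin{enumerate}
\item[(a)] Let $\Delta=\max_{Z_M}(\omega-\Psi)$. If $r\leq2r_*$ is a power of two, then $\Prob_u(\Delta>3r^{3/2})\leq Ce^{-cr}$.
\item[(b)] If $\eta_n\to0$ is a real sequence, then $\Prob_u(\Psi\geq\eta_n\omega\text{ on }Z_M)\to\alpha_M$ and $\Prob_u(\Psi\geq\eta_n\omega\text{ on }Z_V)\to\alpha_V$.
\end{enumerate}
Moreover, $0<\alpha_M<\alpha_V$ if $\lambda>0$, and $\alpha_M=\alpha_V=1$ if $\lambda=0$.
\end{lemma}

\begin{proof}
Let $a_i'=a_i-|A_{ii}|$ and, for $1\leq r\leq2r_*$,
\[
U=\sup_{\|z\|_1\leq r}\Bigl(\sum_{i\neq j}A_{ij}z_iz_j+8\sqrt r\|z\|_1-\langle a',z\rangle\Bigr).
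\]
Given $a'$, the random part has variance at most $2r^2$ and increments at most $3\sqrt r|z-z'|$. By Sudakov--Fernique, $\E[U\mid a']\leq\sqrt r\sum_if(a_i'/\sqrt r)$, where $f(t)=\E(3\xi_0+8-t)_+$ and $\xi_0$ is standard Gaussian. We have $e^{f(t)}-1\leq Ce^{-t}$ and $\eps\sqrt r\to0$. The bound on the intensity thus gives
\[
\E\exp\sum_if(a_i'/\sqrt r)\leq e^{C\sqrt r}.
\]
By Markov's inequality and concentration, $U\leq r^{3/2}$ with probability at least $1-Ce^{-cr}$. In that case $\Psi(z)\geq8\sqrt r\|z\|_1-r^{3/2}$ for $\|z\|_1\leq r$. Apply this at all dyadic scales from $r$ to $2r_*$. With probability at least $1-Ce^{-cr}$, we get for $z\in Z_M$
\begin{equation}\label{good1}
\Psi(z)\geq\omega(z)\ \text{ if }\|z\|_1\geq r,\qquad\Psi(z)\geq-r^{3/2}\ \text{ if }\|z\|_1\leq r.
\end{equation}
This proves (a).

Fix $r$, and then a large $L\geq5\sqrt r$. A union bound shows that
\begin{equation}\label{good2}
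|A_{ij}|\leq a_j/(8r)\quad\text{whenever }a_j>L\text{ and }a_i\leq a_j,
\end{equation}
except with probability $C\int_L^\infty(2+t)e^{4\eps t-ct^2/r^2}dt$. Let $z^L$ be $z$ with the coordinates with $a_j>L$ set to zero. If \eqref{good2} holds and $\|z\|_1\leq r$, then
\[
\Psi(z)-\Psi(z^L)\geq\tfrac L2\|z-z^L\|_1\geq\omega(z)-\omega(z^L).
\]
So, under \eqref{good1} and \eqref{good2}, an inequality $\Psi\geq\eta\omega$ with $|\eta|\leq1$ needs to be checked only for $z$ supported on $\{i:a_i\leq L\}$. The same estimates hold in the Poisson model, with $\eps=0$ and $r_*=\infty$.

The points $a_i\leq L$, together with their submatrix of $A$, converge in total variation to those of the Poisson model. In that model let $\Theta$ be the infimum of $\Psi/\omega$ over the admissible nonzero $z$ supported on these points. It increases strictly when all the points move to the right, so $\Prob(\Theta=0)=0$. Letting $n$, then $L$, then $r$ tend to infinity proves (b).

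For suitable $r$ and $L$, the Poisson points in $(L,\infty)$ satisfy \eqref{good1} and \eqref{good2} with probability at least $\frac12$. Independently, $[-1,L]$ is empty with positive probability. Hence $\alpha_M>0$. The event defining $\alpha_V$ does not involve the diagonal of $A$, while $A_{ii}<-a_i$ makes $\Psi$ negative at small multiples of the $i$th basis vector. Hence $\alpha_M<\alpha_V$ when $\lambda>0$. When $\lambda=0$ there are no points.
\end{proof}

We shall need to round points to vertices. As in \cite{PZ26}, let $R$ be the sum of the monomials of $H$ with a repeated variable. On the cube $\Var R(x)\leq\binom m2$. By Markov's inequality for polynomials, $M(R)$ is at most twice the maximum of $|R|$ on a grid of $(Cnm^2)^n$ points. Thus $M(R)\leq n^{2/3}$ and $V\leq3n$ outside a set of measure $o(2^{-n})$.

Assume these two bounds, and let $\sigma$ be a random vertex with independent coordinates and mean $x$. As $H-R$ is multilinear, $|H(x)-\E_\sigma H(\sigma)|\leq2n^{2/3}$. By Hoeffding's inequality there is therefore a vertex $\sigma$ with
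\begin{equation}\label{round}
H(\sigma)\geq H(x)-3n^{2/3},\qquad|\bar\sigma-\bar x|\leq n^{-1/3},\qquad|\langle\sigma-x,x\rangle|\leq n^{2/3}.
\end{equation}
The same holds for $-H$.

A point $x$ of the cube is called \emph{near} if $\bar x\geq1-2/m^3$, that is, if $x=\one-2z$ with $z\in Z_M$. It is \emph{far} if $|\bar x|\leq2^{-10}$, and \emph{intermediate} if $2^{-10}<\bar x<1-2/m^3$. Put $\eta=m^{-1/4}$.

\begin{lemma}\label{reduction}
Outside an event of probability $o(2^{-n})$, the condition $u\in I$ implies:
\begin{enumerate}
\item[(a)] $|H|<nu_2$ at intermediate points, and $H>-nu_2$ at near points;
\item[(b)] $|H-T|\leq1/n$ at far points;
\item[(c)] $\bigl|D(z)/(2\eps q^{m-1})-\langle g,z\rangle/\eps+\langle Az,z\rangle\bigr|\leq\eta\,\omega(z)$ on $Z_M$.
\end{enumerate}
\end{lemma}

\begin{proof}
If (a) fails, \eqref{round} produces a bad pair whose first vertex is $\one$. By Lemma \ref{level}(b) and symmetry, this has probability $o(2^{-n})$.

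Outside an event of probability $o(2^{-n})$ we have $|\xi|,\|A\|\leq C\sqrt n$. At far points this gives $|H-T|\leq Cmn2^{-10m}\leq1/n$, which is (b).

By \eqref{D}, the expression inside the modulus in (c) is the sum of $u\beta(k)/(2\eps q^{m-1})=O(m^{-1/2}k^{3/2})$ and
\[
X(z)=\langle Az,z\rangle-q^{-1}\langle Az^\circ,z^\circ\rangle-\frac1{2\eps}\sum_{j\geq3}q^{1-j}H_j(-2z^\circ).
\]
Let $0<r\leq r_*$ and $\|z\|_1,\|z'\|_1\leq r$, so that $|z|,|z'|\leq\sqrt r$. We have $1-q\leq2r/n$ and
\[
\langle Az,z\rangle-\langle Az^\circ,z^\circ\rangle=2\bar z\langle A\one,z\rangle-\bar z^2\langle A\one,\one\rangle .
\]
On $\{|y|^2\leq4r\}$, the map $H_j$ is Lipschitz into $L^2$ with constant $j\binom mj^{1/2}(4r/n)^{(j-1)/2}$. Since $mr/n\to0$, the term $j=3$ dominates the sum. Adding these contributions,
\[
\|X(z)-X(z')\|_{L^2}\leq C\sqrt{m/n}\,\Bigl(r|z-z'|+\sqrt r\,\bigl|\|z\|_1-\|z'\|_1\bigr|\Bigr).
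\]
Also $X(0)=0$. So on $\{\|z\|_1\leq r\}$ the variances are at most $Cmr^3/n$, and Sudakov--Fernique gives
\[
\E\sup|X|\leq C\sqrt{m/n}\,(r^2\sqrt{\log n}+r^{3/2})\leq Cm^{-1/2}r^{3/2}.
\]
Hence $\sup|X|>\eta(r+r^{3/2})/8$ with probability at most $\exp(-cnm^{-3/2}(1+1/r))$. Sum over $r=2^{-j}r_*$, $j\geq0$. This proves (c), because $X$ is independent of $u$ and $2^n\gamma(u\in I)\leq e^{3n/m^5}$.
\end{proof}

\begin{proposition}\label{window}
If $n\to\infty$, $m\leq\log^2n$ and $\lambda_{m,n}\to\lambda<\infty$, then $\gamma(M=V)\to\Phi(\lambda)$.
\end{proposition}

\begin{proof}
Let $\cC'=\{H(\one)=M\}$, so that $\gamma(M=V)=2^n\gamma(\cC')$. Let $M_T$ be the maximum of $|T|$ over the far points. It is independent of $(u,\xi,A)$. Define
\[
W(t)=2^n\,\E\bigl[p(u);\ u\in I,\ nu\geq M_T-t\bigr],\qquad W=W(0).
\]
For $0\leq s\leq n$, translate $u$ by $s/n$. Since $p$ increases, Lemma \ref{level}(a) gives
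\begin{equation}\label{W}
W(t+s)\leq e^{2s}\bigl(W(t)+2^n\gamma(u>u_*)\bigr)=e^{2s}(W(t)+o(1)).
\end{equation}

Note that $\langle g,z\rangle/\eps-\langle Az,z\rangle=\Psi(z)-\zeta\|z\|_1$, where $\zeta=\sqrt m\,\bar\xi/\eps$. When $|\zeta|\leq\eta$, Lemma \ref{reduction}(c) gives
\begin{equation}\label{sandwich}
\bigl|D/(2\eps q^{m-1})-\Psi\bigr|\leq2\eta\,\omega\quad\text{on }Z_M.
\end{equation}
The variable $\zeta$ is independent of $H$ and has variance $1/(m-1)$. So imposing $|\zeta|\leq\eta$ on an event determined by $H$ changes its probability by a factor $1-o(1)$. We also have $\Prob_u(|\zeta|\leq\eta)\to1$. Indeed, under $\Prob_u$ the $\xi_i$ are independent with bounded variance. By Gaussian integration by parts, $\E[\xi_i;a_i\geq-1]$ is $\sqrt m/\eps$ times the density of $a_i$ at $-1$, and this density is $O(1/n)$. So $\zeta$ has mean and variance $O(1/m)$ under $\Prob_u$.

Assume that $u\in I$, that $|\zeta|\leq\eta$, and that the conclusions of Lemma \ref{reduction} hold. If $nu\geq M_T+1/n$ and $\Psi\geq2\eta\omega$ on $Z_M$, then $H\in\cC'$. The same conditions with $Z_V$ give $H\in\cC$. Conversely, $H\in\cC'$ forces $nu\geq M_T-1/n$ and $\Psi\geq-2\eta\omega$ on $Z_M$, and in particular $a_i\geq-1$ for all $i$. Moreover $\gamma(\cC'\cap\{u\notin I\})=o(2^{-n})$ by Lemma \ref{level}. Lemma \ref{local}(b) and \eqref{W} now give $1=2^n\gamma(\cC)\geq(\alpha_V-o(1))W-o(1)$. Thus $W$ is bounded, and
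\begin{equation}\label{twoW}
\alpha_VW\leq1+o(1),\qquad 2^n\gamma(\cC')=\alpha_MW+o(1).
\end{equation}
It remains to prove that $\alpha_VW\geq1-o(1)$.

Let $\cC''$ be the event that $u\in I$, that $D\geq0$ on $Z_V$, and that $H=M$ at some near point. We claim that
\begin{equation}\label{cover}
2^n\gamma(\cC'')\geq1-o(1).
\end{equation}
With probability tending to one, $nu_1\leq V\leq nu_*$, rounding is available, and Lemma \ref{reduction}(a) holds after every change of sign. We may also assume that $|H|\leq n^2/2$ on $\{|x|\leq\sqrt n\}$, since by Sudakov--Fernique the expected supremum there is at most $2mn$.

Changing the sign of $H$ if necessary, choose $x$ with $H(x)=M$. By homogeneity and $4^m\geq n$, we have $|x|^2\geq n/16$. The vertex $\sigma$ of \eqref{round} satisfies $H(\sigma)/n\in I$ and $\langle\sigma,x\rangle/n>2^{-10}$. By Lemma \ref{reduction}(a), applied at $\sigma$, we get $\langle\sigma,x\rangle/n\geq1-2/m^3$. If a vertex within Hamming distance $r_*$ of $\sigma$ has a larger value of $H$, move $\sigma$ there. This changes $\langle\sigma,x\rangle/n$ by at most $2/m^3$, so the same argument applies again. When the process stops, the change of signs taking $\sigma$ to $\one$ takes $H$ into $\cC''$. Since $\cC''$ has at most $2^n$ images under changes of sign, \eqref{cover} follows.

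On $\cC''$, \eqref{sandwich} gives $\Psi\geq-2\eta\omega$ on $Z_V$ and $M-nu\leq2\eps\Delta$. In the proof of \eqref{cover} we also had $M\leq nu_*+3n^{2/3}$, so we may add this condition to the definition of $\cC''$. Then $M-nu\leq3n/m^5\leq\eps r_*^{3/2}$ as well. Therefore
\[
nu\geq M_T-1/n-2\eps\min(\Delta,3r_*^{3/2}).
\]
Fix a power of two $r_0$ and split according to the size of $\Delta$. Lemma \ref{local} yields
\[
1-o(1)\leq(\alpha_V+o(1))\,W(7\eps r_0^{3/2})+\sum_{r_0<r\leq2r_*}Ce^{-cr}\,W(7\eps r^{3/2}),
\]
where $r$ runs over powers of two. By \eqref{W} and $\eps\sqrt{r_*}\to0$, the right side is at most $\alpha_VW+Ce^{-cr_0}+o(1)$. As $r_0$ is arbitrary, $W\to1/\alpha_V$, and \eqref{twoW} finishes the proof.
\end{proof}

\section{The number of small partial derivatives}

In this section and the next, $2\leq m\leq\log^2n$, and $n$ exceeds an absolute constant. We put
\[
k_*=\lfloor\delta n/m^2\rfloor,\qquad N(h)=\#\{i:g_i\leq h\},
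\]
where $\delta$ is a small absolute constant, fixed in Lemmas \ref{taylor} and \ref{resample}. Thus $\eps^2k_*\leq\delta$. Once $\delta$ is fixed we enlarge the constant $m_0$ of Lemma \ref{level} as needed.

For a set of indices $S$ we write $D_S=D(\one_S)$, $\sigma^S=\one-2\one_S$, $q=1-2|S|/n$, and
\[
g(S)=\sum_{i\in S}g_i,\qquad\tilde A(S)=\langle A\one_S^\circ,\one_S^\circ\rangle.
\]
If $|S|\leq k_*$, then $q^m\geq1-\delta$. Let $e_i$ be the standard basis vectors, and let $\Pi_B$ be the orthogonal projection onto the span of $\{e_i^\circ:i\in B\}$. Put $A_B=\Pi_BA\Pi_B$. If $b=|B|\leq n/2$, this is a GOE matrix on a space of dimension $b$. Its largest eigenvalue has mean at most $2\sqrt b$, so concentration gives
\begin{equation}\label{goe}
\gamma(\|A_B\|>a/2)\leq2e^{-a^2/50}\leq\tfrac12\qquad(a\geq10\sqrt b).
\end{equation}
The Gram matrix of the vectors $e_i^\circ$, $i\in B$, is $\Sigma=\mathrm{Id}-\frac1n\one_B\one_B^{\mathsf T}$. Its eigenvalues are $1$ and $1-b/n\geq\frac12$, the latter being simple.

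\begin{lemma}\label{taylor}
Let $\Omega_0$ be the event that $u\leq3$ and
\[
\bigl|D_S-2q^{m-1}g(S)+2\eps q^{m-2}\tilde A(S)\bigr|\leq\tfrac1{20}\eps|S|^{3/2}\qquad\text{for all }|S|\leq k_*.
\]
If $\delta$ is small enough, then $\binom n{k_*}\mu(\Omega_0^c)\to0$ uniformly in $m$.
\end{lemma}

\begin{proof}
Let $X$ be a sum of terms of \eqref{expansion} of orders $j\geq2$, evaluated at a point $x$, and let $s^2$ be its variance under $\gamma$. We claim that
\begin{equation}\label{mean}
|\E_\mu X|\leq2s .
\end{equation}
Let $y=x^\circ$, and let $y'$ be a uniformly random permutation of $y$. Then $\E\langle y,y'\rangle^2=|y|^4/(n-1)$, so $\E|\langle y,y'\rangle|^j\leq|y|^{2j}/(n-1)$ for $j\geq2$. The average of $X$ over all permutations of $x$ thus has variance at most $s^2/(n-1)$. It has the same mean as $X$ under $\mu$, and \eqref{subg} gives \eqref{mean}.

For $|S|=k\leq k_*$, the variance of $T(\sigma^S)$ is at most $n\binom m3(4k/n)^3\leq C\eps^2k^3m/n$. By \eqref{subg} and \eqref{mean},
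\[
\mu\bigl(|T(\sigma^S)|>\eps k^{3/2}/40\bigr)\leq2e^{-cn/m},
\]
with $c$ independent of $\delta$. For small $\delta$ there are at most $(en/k_*)^{k_*}\leq e^{cn/4m}$ such sets. Finally, $\mu(u>3)\leq2^ne^{-9n/2}$, and $0\leq u\beta(k)\leq6\sqrt\delta\,\eps k^{3/2}$ when $0\leq u\leq3$. Now use \eqref{D}.
\end{proof}

Suppose that $H\in\cC\cap\Omega_0$, and that $g_i\leq\kappa\eps\sqrt b$ on a set $B$ of size $b\leq k_*$. Since all $D_S\geq0$, the event
\[
\mathcal S_B(\kappa)=\bigl\{\tilde A(S)\leq\kappa\sqrt b\,|S|+\tfrac1{20}|S|^{3/2}\text{ for all }S\subset B\bigr\}
\]
occurs. It depends only on $A_B$, and it is unlikely under $\gamma$.

\begin{lemma}\label{stable}
If $\kappa$ is small enough and $\kappa^{-4}\leq b\leq n/2$, then $\gamma(\mathcal S_B(\kappa))\leq e^{-cb/\kappa^2}$.
\end{lemma}

\begin{proof}
The matrix $(\langle Ae_i^\circ,e_j^\circ\rangle)_{i,j\in B}$ has the law of $\Sigma^{1/2}A'\Sigma^{1/2}$, with $A'$ a $b\times b$ GOE matrix. Its density is at most $(\det\Sigma)^{-(b+1)/2}\leq2^b$ times that of $A'$. So we may work with $A'$.

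The probability that half of the diagonal entries lie below $-\kappa\sqrt b$ is at most $2^be^{-\kappa^2b^2/8}\leq2^be^{-b/8\kappa^2}$. Otherwise, condition on the diagonal and keep the $b'\geq b/2$ other indices. Let $l=\lceil1600\kappa^2b\rceil$. Every set $J$ of $l$ kept indices must satisfy
\[
X_J:=\max_{S\subset J}\sum_{i,j\in S,\ i\neq j}A'_{ij}\leq l^{3/2}/10 .
\]
Take for $S$ a fixed half $J'$ of $J$, together with those $j\in J\setminus J'$ for which $\sum_{i\in J'}A'_{ij}>0$. This shows that $\E X_J\geq l^{3/2}/5$. The variances are at most $2l^2$, so each of these events has probability at most $e^{-l/400}$. By Finner's inequality their intersection has probability at most
\[
\exp\Bigl(-\frac l{400}\cdot\frac{b'(b'-1)}{l(l-1)}\Bigr)\leq e^{-cb/\kappa^2}.
\]
For small $\kappa$ the factors $2^b$ are absorbed.
\end{proof}

To transfer such estimates from $\gamma$ to $\mu$ we use the polynomials
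\[
w_i=(x_i+\bar x)\bar x^{m-1}.
\]
They satisfy $w_i(\one)=2$, $\partial_jw_i(\one)=\delta_{ij}+(2m-1)/n$ and, by \eqref{kernel}, $(H,w_i)=g_i/m+u$. Since $|s+s^2|+1-s\leq2$ on $[-1,1]$, every vertex $\sigma$ satisfies
\begin{equation}\label{w}
|w_i(\sigma)|+|\bar\sigma|^{m-2}(1-\bar\sigma\sigma_i)\leq2 .
\end{equation}
In particular $w_i\in\cC$.

\begin{lemma}\label{resample}
Let $\delta$ be small enough, $1\leq|B|=b\leq k_*$ and $a\geq10\sqrt b$. Let $g_B$ denote either the maximum or the average of $(g_i)_+$ over $B$. Let $\cG$ be an event which depends only on $g$ and is preserved when the $g_i$ increase. If $\mathcal A\subset\{\|A_B\|\leq a\}$ depends only on $A_B$, then
\[
\mu\bigl(\mathcal A\cap\cG\cap\{u\leq3,\ g_B\leq10\eps a\}\bigr)
\leq2e^{a^2/1000}\,\gamma(\mathcal A)\,\mu\bigl(\cG\cap\{g_B\leq18\eps a\}\bigr).
\]
\end{lemma}

\begin{proof}
Write $H=H'+\frac\eps2\bar x^{m-2}\langle A_Bx,x\rangle$. Under $\gamma$, the polynomial $H'$ is independent of $A_B$, and it determines $u$ and $g$. Let $E'$ be the set of those $H'$ which satisfy $\cG$, $u\leq3$ and $g_B\leq10\eps a$, and for which some choice of $A_B$ with $\|A_B\|\leq a$ puts $H$ in $\cC$. Let $E=\{H'\in E',\ \|A_B\|\leq a\}$. By \eqref{goe}, the left side is at most $2^n\cdot2\gamma(\mathcal A)\gamma(E)$.

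Each element of $E$ is an element of $\cC$ plus a polynomial $G=\frac\eps2\bar x^{m-2}\langle Y\Pi_Bx,\Pi_Bx\rangle$ with $\|Y\|\leq2a$. We have $G(\one)=0$. At a vertex,
\[
|\Pi_B\sigma|^2\leq2\sum_{i\in B}(\sigma_i-\bar\sigma)^2\leq4\sum_{i\in B}(1-\bar\sigma\sigma_i).
\]
Put $w=4\eps a\sum_{i\in B}w_i$. By \eqref{w}, $G+w\in\cC$. Adding $w$ increases every $g_j$, by at most $8\eps a$. Since $\cC$ is a convex cone,
\[
E+w\subset\cC\cap\cG\cap\{g_B\leq18\eps a\}.
\]
For small $\delta$ we have $\|\sum_{i\in B}w_i\|^2\leq b$. Hence on $E$
\[
(H,w)+\tfrac12\|w\|^2\leq4\eps ab(5\eps a+3)+8\eps^2a^2b\leq C\sqrt\delta\,a^2\leq a^2/1000,
\]
and \eqref{shift} concludes the proof.
\end{proof}

\begin{proposition}\label{moments}
There is an absolute constant $\kappa>0$ such that $\cG=\{N(\kappa m)\leq k_*\}$ satisfies $\mu(\cG)\geq0.99$, and
\[
\bigl(\E_\mu[N(h)^b;\cG]\bigr)^{1/b}\leq Ch^2/\eps^2\qquad\text{for all integers }b\geq1\text{ and all }h\geq\eps\sqrt b .
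\]
\end{proposition}

\begin{proof}
Let first $m\geq m_0$. By symmetry, Euler's identity and Lemma \ref{level}, $\E_\mu g_i=m\E_\mu u\geq m$. The variance of $g_i$ under $\gamma$ is at most $2m$, so \eqref{subg} gives $\E_\mu N(m/2)\leq ne^{-m/16}$. Thus $\mu(\cG^c)\leq0.01$ if $\kappa\leq\frac12$ and $m_0$ is large.

Let now $m<m_0$, and put $\kappa'=2\kappa m_0/\sqrt\delta$. On $(\cC\cap\Omega_0)\setminus\cG$, the event $\mathcal S_B(\kappa')$ occurs for some $B$ of size $k_*$. By Lemma \ref{stable}, $\mu(\Omega_0\setminus\cG)\leq4^ne^{-ck_*/\kappa'^2}$, which tends to zero if $\kappa$ is small.

Put $\mathcal M_b(h)=\E_\mu[\binom{N(h)}b;\cG]$. We prove by downward induction that
\begin{equation}\label{ind}
\mathcal M_b(\kappa\eps\sqrt b)\leq1\qquad(b\geq\kappa^{-4}).
\end{equation}
For $b>k_*$ the left side vanishes, since $\eps\sqrt n\leq m$. Let $b\leq k_*$, and assume \eqref{ind} for all larger values. For $b'\geq b$ one has $\binom Nb\leq\binom{b'}b\bigl(1+\binom N{b'}\bigr)$. Let $a=10\cdot2^j\sqrt b$ with $j\geq0$, and take $b'=\lceil(18a/\kappa)^2\rceil$. We obtain
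\[
\mathcal M_b(18\eps a)\leq2\binom{b'}b\leq(C4^j/\kappa^2)^b,
\]
with $C$ independent of $\kappa$. Split $\mathcal S_B(\kappa)$ according to the least $j$ with $\|A_B\|\leq a$. By \eqref{goe}, Lemma \ref{stable} and Cauchy--Schwarz, the $j$th piece has $\gamma$-measure at most $2e^{-cb/\kappa^2}e^{b-a^2/100}$. Apply Lemma \ref{resample} to each piece, with $g_B$ the maximum, and sum over $B$. With Lemma \ref{taylor}, this gives
\[
\mathcal M_b(\kappa\eps\sqrt b)\leq\frac12+4\sum_{j\geq0}\Bigl(C4^j\kappa^{-2}e^{-c/\kappa^2}e^{-0.9\cdot4^j}\Bigr)^b .
\]
This is at most $1$ for small $\kappa$, and \eqref{ind} is proved.

Given $h\geq\eps\sqrt b$, let $b'=\lceil\max(\kappa^{-4},h^2/(\kappa\eps)^2)\rceil\geq b$. Since $N^{b'}\leq(b')^{b'}(1+\binom N{b'})$, the norm of $1_\cG N(h)$ in $L^{b'}(\mu)$ is at most $2b'\leq Ch^2/\eps^2$.
\end{proof}

From now on $\cG$ is this event. We deduce that cheap changes of sign involve small partial derivatives.

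\begin{lemma}\label{soft}
There are an absolute constant $L\geq1$ and an event $\Omega\subset\cC\cap\Omega_0\cap\cG$, with $\mu(\Omega)\geq0.95$, on which the following holds. If $|S|\leq k_*$ and $D_S\leq\eps|S|^{3/2}$, then at least half of the indices $i\in S$ satisfy
\[
\max\bigl(|g_i|,D_{\{i\}}\bigr)\leq L\eps\sqrt{|S|}.
\]
\end{lemma}

\begin{proof}
Let $H\in\cC\cap\Omega_0$, and let $S$ be such a set, of size $k\geq1$. Suppose that $\|A_S\|\leq a$, where $a\geq10\sqrt k$. By the definition of $\Omega_0$, the inequality $D_{\{i\}}\geq0$ gives $g_i\geq-2\eps a$ on $S$, and the bound on $D_S$ gives $g(S)\leq2\eps ak$. Hence $\sum_{i\in S}|g_i|\leq6\eps ak$. At least half of the indices then have $|g_i|\leq12\eps a$, and so $D_{\{i\}}\leq27\eps a$. It remains to show that we can take $a=L'\sqrt k$ with $L'$ absolute.

Let $g_S$ be the average of $(g_i)_+$ over $S$, and let $h\geq\eps\sqrt k$. The number of sets of size $k$ with $g_S\leq h$ is at most
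\[
\frac{e^k}{k!}\Bigl(\sum_ie^{-(g_i)_+/h}\Bigr)^k\leq\frac{e^k}{k!}\Bigl(\sum_{j\geq1}e^{1-j}N(jh)\Bigr)^k .
\]
By Proposition \ref{moments} and Minkowski's inequality, its expectation on $\cG$ is at most $(Ch^2/(\eps^2k))^k$. Now use Lemma \ref{resample} and \eqref{goe}. On $\Omega_0\cap\cG$, the expected number of sets of size $k$ with $D_S\leq\eps k^{3/2}$ and $a/2<\|A_S\|\leq a$ is at most $4e^{-a^2/100}(Ca^2/k)^k$. The sum over $a=2^jL'\sqrt k$, $j\geq1$, and over $k\geq1$ is less than $0.01$ if $L'$ is large.
\end{proof}

\section{Small degrees}

The cone $\cC$ is defined by the inequalities $\cE\geq0$, where $\cE$ runs over the nonzero functionals $H(\one)\mp H(\sigma^S)$ with $|S|\leq n/2$. We call these functionals \emph{constraints}, and attach to each the number $q=1-2|S|/n$. The constraints $D_S$ with $1\leq|S|\leq k$ are \emph{$k$-local}. All the others are \emph{$k$-remote}. We first show that remote constraints hold with some margin.

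\begin{lemma}\label{gaps}
There are absolute constants $c_1,c_2>0$ such that:
\begin{enumerate}
\item[(a)] $\mu\bigl(\cE\geq c_1(1+mq^{m-1})\text{ for all $k_*$-remote }\cE\bigr)\geq0.9$;
\item[(b)] $\mu\bigl(\cE\geq c_2\eps\sqrt k\text{ for all $k$-remote }\cE\bigr)\geq\frac12$ for $1\leq k\leq k_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t=1/100$. By Jensen's inequality and \eqref{subg},
\[
\mu(\cC+t\bar x^m)=\E_\mu e^{-tu-t^2/2n}\geq0.98 .
\]
On this set $\cE\geq t(1\mp q^m)$. This suffices if $m<m_0$, and also for the constraints with $q\leq\frac12$. If $m\geq m_0$, Lemma \ref{level}(b) shows that, with probability $1-o(1)$, the $k_*$-remote constraints with $q>\frac12$ are at least $n(u_1-u_3)\geq1+m$.

(b) Let $c_2\leq\min(1,c_1)$ and $t=c_2\eps\sqrt k$. Part (a) covers the $k_*$-remote constraints. Let $j<k_*$ be one of the numbers $k,2k,4k,\dots$, put $h=2L\eps\sqrt j\leq2L$, and define
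\[
X_i=\{H\in\cC\cap\cG:\ u\leq3,\ |g_i|\leq h,\ H-tw_i\notin\cC\}.
\]
Suppose that $H\in\Omega$ and $D_S<t$ for some $S$ with $j<|S|\leq\min(2j,k_*)$. For $i\in S$ we have $D_S(w_i)\geq2$. By Lemma \ref{soft}, $H$ lies in at least $j/2$ of the sets $X_i$.

Since $w_i\in\cC$, the translates $X_i+ltw_i$, for integers $0\leq l\leq h/t$, are disjoint. They lie in $\cC\cap\cG\cap\{g_i\leq3h\}$, and by \eqref{shift} each has $\mu$-measure at least $c\mu(X_i)$. Proposition \ref{moments} gives
\[
\sum_i\mu(X_i)\leq C\,\frac th\,\E_\mu[N(3h);\cG]\leq\frac{Cth}{\eps^2}.
\]
So the event considered at scale $j$ has probability at most $Cc_2\sqrt{k/j}$. The sum over $j$ is less than $0.1$ if $c_2$ is small.
\end{proof}

We now come to the flux estimate. Define
\[
E_k=\{D_S<\eps|S|\text{ for some }S\text{ with }1\leq|S|\leq k\},\qquad v_i=(x_i-\bar x)\bar x^{m-1}.
\]
Adding $tv_i$ to $H$ leaves $u$ unchanged and adds $t(1-1/n)$ to $g_i$. By \eqref{kernel},
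\begin{equation}\label{v}
(H,v_i)=(g_i-mu)/m,\qquad\|v_i\|^2=(1-1/n)/m .
\end{equation}
Every constraint has $|\cE(v_i)|\leq2q^{m-1}$. Moreover $D_S(v_i)\leq0$ if $i\notin S$, and $D_{\{i\}}(v_i)=2-O(m/n)$.

\begin{lemma}\label{flux}
Let $1\leq k\leq k_*$ and $\mu(E_k)\leq\frac12$. Let $\psi_\cE>0$ be numbers such that
\[
\mu(\cE\geq\psi_\cE\text{ for all $k$-remote }\cE)\geq\tfrac12 ,
\]
and let $h,\tau>0$ satisfy $2hq^{m-1}\leq\tau\psi_\cE$ for all these constraints. Let $X_i\subset\cC\cap\{D_{\{i\}}\leq h\}$ be Borel sets such that
\begin{equation}\label{line}
\int_0^h1_{X_i}(F+tv_i)\,\varphi(F+tv_i)\,dt\leq\Gamma\varphi(F)\qquad\text{whenever }D_{\{i\}}(F)\geq0 .
\end{equation}
Then $\sum_i\mu(X_i)\leq2^{\tau+1}(\tau+1)\,\Gamma/\eps$.
\end{lemma}

\begin{proof}
For real $t,s$, consider the polyhedron
\[
\mathcal K(t,s)=\{D_S\geq s|S|\text{ for }1\leq|S|\leq k,\quad\cE\geq-t\psi_\cE\text{ for $k$-remote }\cE\}.
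\]
By Pr\'ekopa's theorem, $Y(t,s)=2^n\gamma(\mathcal K(t,s))$ is log-concave. Since $Y(0,0)=1$ and $Y(-1,0)\geq\frac12$, we have $Y(\tau,0)\leq2^\tau$. Also $Y(\tau,\eps)\geq Y(0,\eps)\geq\frac12$. Log-concavity in $s$ therefore gives
\begin{equation}\label{der}
-\partial_sY(\tau,0)\leq Y(\tau,0)\,\frac1\eps\log\frac{Y(\tau,0)}{Y(\tau,\eps)}\leq\frac{2^\tau(\tau+1)}\eps .
\end{equation}

The evaluations at the vertices lie on a sphere, so no three distinct ones are collinear. Hence the hyperplanes $\{D_S=0\}$, $1\leq|S|\leq k$, are distinct. They also differ from the remote hyperplanes of $\mathcal K(\tau,0)$, which miss the origin. With $\mathcal F_S=\mathcal K(\tau,0)\cap\{D_S=0\}$, it follows that
\[
-\partial_sY(\tau,0)=2^n\sum_{1\leq|S|\leq k}\frac{|S|}{\|D_S\|}\int_{\mathcal F_S}\varphi ,
\]
where the integrals are taken with respect to surface measure.

Given $H\in X_i$, let $t\geq0$ be the largest number for which $F=H-tv_i$ satisfies all the $k$-local constraints. Then $t\leq h$, because $D_{\{i\}}(v_i)\geq1$. A remote constraint decreases by at most $2hq^{m-1}$, so $F\in\mathcal K(\tau,0)$. By maximality, $F\in\mathcal F_S$ for some $S$ with $D_S(v_i)>0$, and such an $S$ contains $i$. The map $(F,t)\mapsto F+tv_i$ on $\mathcal F_S\times[0,h]$ has Jacobian at most $2/\|D_S\|$. By \eqref{line},
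\[
\gamma(X_i)\leq2\Gamma\sum_{S\ni i,\ |S|\leq k}\frac1{\|D_S\|}\int_{\mathcal F_S}\varphi .
\]
Sum over $i$ and use \eqref{der}.
\end{proof}

\begin{proposition}\label{small}
There are absolute constants $c,\Lambda>0$ such that $\gamma(M>V)\geq c$ whenever $m\geq2$ and $\lambda_{m,n}\geq\Lambda$.
\end{proposition}

\begin{proof}
If $\Lambda$ is large, then $n$ is large and $m\leq\log_2n$, so the preceding results apply.

\emph{Step 1: from one scale to the next.} Suppose that $k<k_*$ and $\mu(E_k)\leq\frac12$. Let $h=2L\eps\sqrt k\leq2L$ and
\[
X_i=\cC\cap\{u\leq3,\ |g_i|\leq h,\ D_{\{i\}}\leq h\}.
\]
By \eqref{v}, $\varphi(H)\leq C\varphi(H-tv_i)$ for $H\in X_i$ and $0\leq t\leq h$. So \eqref{line} holds with $\Gamma=Ch$. By Lemma \ref{gaps}(b), Lemma \ref{flux} applies with $\psi_\cE=c_2\eps\sqrt k$ and $\tau=4L/c_2$. It gives $\sum_i\mu(X_i)\leq C\sqrt k$.

Let $k'=\min(2k,k_*)$. By Lemma \ref{soft}, each element of $\Omega\cap(E_{k'}\setminus E_k)$ lies in at least $k/2$ of the $X_i$. Therefore
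\[
\mu\bigl(\Omega\cap(E_{k'}\setminus E_k)\bigr)\leq C/\sqrt k .
\]
Choose an absolute constant $k_1$ for which these bounds, summed over $k=k_1,2k_1,4k_1,\dots$, total at most $\frac15$. For large $n$ we have $k_1\leq k_*$. Since $\frac14+\frac15+\mu(\Omega^c)\leq\frac12$, induction gives
\begin{equation}\label{dich}
\mu(E_{k_1})\leq\tfrac14\quad\Longrightarrow\quad\mu(E_{k_*})\leq\tfrac12 .
\end{equation}

\emph{Step 2: the last scale.} Suppose that $\mu(E_{k_*})\leq\frac12$. This time let
\[
X_i=\cC\cap\{u\leq u_*,\ |g_i-mu|\leq3\sqrt m,\ |D_{\{i\}}-2g_i|\leq1\}.
\]
Then $\mu(X_i)\geq\frac12$. Indeed, the first condition has probability $1-o(1)$ by Lemma \ref{level}(a). The second fails with probability at most $2e^{-9/2}$, by \eqref{subg} and $\E_\mu(g_i-mu)=0$. When both hold, \eqref{D} shows that $D_{\{i\}}-2g_i$ is $o(1)$ plus a sum of terms of orders $j\geq2$, whose variance under $\gamma$ is $O(\eps^2)$. This sum tends to zero in $\mu$-probability, by \eqref{subg} and \eqref{mean}.

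On $X_i$ we have $D_{\{i\}}\leq h:=8m$. Let $H=F+tv_i\in X_i$, with $t\geq0$ and $D_{\{i\}}(F)\geq0$. Then $t\leq g_i(H)+1$, and so $-1\leq g_i(F)\leq mu+3\sqrt m$. Since $0\leq u\leq u_*$, \eqref{v} gives $(F,v_i)^2/(2\|v_i\|^2)\leq m\log2+C$. Hence
\[
\int_\R\varphi(F+sv_i)\,ds=\frac{\sqrt{2\pi}}{\|v_i\|}\exp\Bigl(\frac{(F,v_i)^2}{2\|v_i\|^2}\Bigr)\varphi(F)\leq C\sqrt m\,2^m\varphi(F).
\]
So \eqref{line} holds with $\Gamma=C\sqrt m\,2^m$. By Lemma \ref{gaps}(a), Lemma \ref{flux} applies with $\psi_\cE=c_1(1+mq^{m-1})$ and $\tau=16/c_1$. We obtain
\[
n/2\leq C\sqrt m\,2^m/\eps,\qquad\text{that is,}\qquad\lambda_{m,n}\leq C.
\]
This is impossible if $\Lambda$ is large. By \eqref{dich}, we conclude that $\mu(E_{k_1})>\frac14$.

\emph{Step 3: leaving the vertex.} Condition on the values of $H$ at all the vertices. They determine whether $H\in\cC\cap E_{k_1}$, and in that case we let $S$ be the first set, in a fixed order, which witnesses $E_{k_1}$. Since $\mu(E_{k_1}\cap\Omega)\geq\frac15$, Lemma \ref{soft} shows that, with probability at least $\frac15$, $S$ is defined and contains an index with $g_i\leq L\eps\sqrt{k_1}$. Hence, for a set of vertex values of $\mu$-probability at least $\frac1{10}$, there is an index $i$ such that
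\[
\mu\bigl(g_i\leq L\eps\sqrt{k_1}\ \big|\ \text{vertex values}\bigr)\geq\frac1{10k_1}.
\]

The conditional law of $g_i$ is Gaussian. For $j\neq i$, the polynomial $F=(x_i^2-x_j^2)\bar x^{m-2}$ vanishes at every vertex, so $(H,F)$ is independent of the vertex values. We have $\partial_iF(\one)=2$, and $\|F\|^2\leq5/\eps^2$ by \eqref{kernel}. The conditional standard deviation of $g_i$ is therefore at least $2/\|F\|\geq\eps/2$. It follows that the conditional probability of $g_i<0$ is at least an absolute constant. If $H\in\cC$ and $g_i<0$, then $H$ increases along the $i$th edge leaving $\one$, and $M>V$. Thus $\gamma(M>V)=\mu(M>V)\geq c$.
\end{proof}

\section{Proof of the main result}

We collect the three ranges of degrees. Recall that $\lambda_{m,n}=\sqrt{mn}\,2^{-m}$ and that $\Phi$ is defined by \eqref{Phi}.

\begin{theorem}\label{main}
Let $\gauss$ be the Bombieri Gaussian measure on $\cP_m(\R^n)$, with $m\geq2$.
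\begin{enumerate}
\item[(a)] If $n\to\infty$ and $m=m(n)$ satisfies $\lambda_{m,n}\to\lambda\in[0,\infty)$, then
\[
\gauss\{P:M(P)=V(P)\}\longrightarrow\Phi(\lambda).
\]
Here $\Phi(0)=1$, and $0<\Phi(\lambda)<1$ for $\lambda>0$.
\item[(b)] There are absolute constants $c,\Lambda>0$ such that, whenever $\lambda_{m,n}\geq\Lambda$,
\[
\gauss\{P:M(P)=V(P)\}\leq1-c .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Along the indices with $m\leq\log^2n$, the limit in (a) is given by Proposition \ref{window}. If $m>\log^2n$ infinitely often, then $\lambda=0$, and Proposition \ref{large} applies along those indices. The properties of $\Phi$ are in Lemma \ref{local}. Part (b) is Proposition \ref{small}.
\end{proof}

The answer to the vertex problem follows.

\begin{corollary}
Let $m=m(n)\geq2$. Then $\gauss\{P:M(P)=V(P)\}\to1$ as $n\to\infty$ if and only if
\[
t_n:=m-\tfrac12\log_2(n\log n)\longrightarrow+\infty .
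\]
Along any subsequence on which $t_n\to t\in\R$, the measure converges to $\Phi\bigl(2^{-t}/\sqrt{2\log2}\bigr)$.
\end{corollary}

\begin{proof}
Every subsequence has a further subsequence along which $\lambda_{m,n}$ converges in $[0,\infty]$. So, by Theorem \ref{main}, the measure tends to one exactly when $\lambda_{m,n}\to0$. We have
\[
\lambda_{m,n}^2=\frac m{\log n}\,4^{-t_n},
\]
and $m4^{-m}$ decreases for $m\geq1$. Hence $\lambda_{m,n}\to0$ if and only if $t_n\to+\infty$. If $t_n\to t$, then $m/\log n\to1/(2\log2)$, and the last assertion follows from Theorem \ref{main}(a).
\end{proof}

\end{document}
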